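# The Number of Quantization Levels Sets the Convergence Exponent of Distributed SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed stochastic gradient descent (SGD) often saves communication by passing every gradient entry through a common $b$-bit quantizer. We determine what this costs, minimizing over all element-wise quantizers and all server algorithms. With bounded second moments, finding an $\varepsilon$-stationary point of a smooth nonconvex objective takes $\Theta(\varepsilon^{-4-2/(2^b-1)})$ stochastic gradients, against $\Theta(\varepsilon^{-4})$ without compression. With nearly Laplace gradients, the slowdown is the square of the $2^{b-1}$-fold iterated logarithm of $1/\varepsilon$. Both laws come from one recursion that covers general tails. Truncation, non-uniform stochastic rounding and plain averaging attain them. Even if the quantizer is redesigned in every round, matching uncompressed SGD takes $\log_2\ln(1/\varepsilon)\pm O(1)$ bits in the first case and $\log_2\log^*(1/\varepsilon)\pm O(1)$ bits in the second.

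## I. Introduction

In distributed SGD, many clients send stochastic gradients to a server in every round. The simplest way to reduce this traffic is to round each entry to one of a few levels [2], [3]. Because gradients have long tails, the rounding is usually combined with truncation or with unevenly spaced levels [3], [4].

Yan et al. [1] asked how to choose the threshold and the levels jointly so as to minimize the convergence error. For Laplace gradients they gave a design that depends only on $b$ and the gradient scale. In their bound, the whole compression error decays as $1/N$ with $N$ clients, so a fixed number of bits would cost only a constant factor. However, dividing the truncation term by $N$ requires truncation errors of conditional mean zero. This holds when each entry is exactly symmetric about zero, but then the true gradient vanishes. In general, clipping leaves a bias [6].

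Existing theory does not identify the best quantizer once this bias is counted. The closest work is that of Mayekar and Tyagi [5]. They control SGD through the bias and second moment of a quantizer, and they introduce geometric ranges for heavy tails and tower-spaced ranges for light tails. Their heavy-tail lower bound concerns uniform quantization of the gradient norm.

Lower bounds that count bits [5], [8] show no slowdown once there is one bit per entry. The nonconvex bounds of [7] let an adversary choose the compressor. For scalar estimation, Lau and Scarlett [9] prove a logarithmic penalty for freely varying one-bit queries under finite variance. Jiang et al. [10] show that a one-bit code with finite shared randomness cannot be exactly unbiased.

We solve the design problem of [1] in the minimax sense. Our contributions are as follows.

- For every convex, reflection-invariant class of gradient distributions, we show that plain averaging with the best quantizer is optimal, up to constants, among all server algorithms.
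- We give order-optimal thresholds and levels in closed form for general tails. Under bounded second moments the complexity is $\Theta(\varepsilon^{-4-2/(2^b-1)})$.
- We show that every fixed $b$-bit quantizer has an unbounded slowdown for densities arbitrarily close to Laplace, and we find its order.
- We determine the bits needed to match uncompressed SGD when the quantizer may change adaptively and randomly in every round.

The level spacing builds on [4], [5]. The main new results are the matching lower bounds.

## II. Problem Formulation

A server and $N$ clients minimize $F:\mathbb R^d\to\mathbb R$. In round $t$ the server broadcasts $\theta_t$. Client $i$ draws a fresh stochastic gradient $g_t^{(i)}$, independently, from a law determined by $i$ and $\theta_t$. The average of the $N$ conditional means is $\nabla F(\theta_t)$.

**Assumption 1 (Smoothness).** $\nabla F$ is $\nu$-Lipschitz and $F(0)-\inf F\le\Delta$.

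**Assumption 2 (Gradient distribution).** Let $\gamma=\sigma/\sqrt d$. Given $\theta_t$, each entry of $g^{(i)}_t/\gamma$ has its law in a known class $\mathcal P$. This class consists of laws with finite means, is convex, is closed under $X\mapsto-X$, and contains a law of mean $\omega\in(0,1]$.

We use two kinds of classes.

- **Moment classes.** Let $h:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and unbounded, with $h(1)=1$. Set $\mathcal P_h=\{P:\mathbb E_P|X|h(|X|)\le1\}$ and $\omega=1$. The choice $h(x)=x$ gives the second-moment class $\mathcal P_2$.
- **Nearly Laplace classes.** For $0<\tau\le1/3$, the class $\mathcal L_\tau$ consists of all densities between $(1-\tau)e^{-2|x|}$ and $(1+\tau)e^{-2|x|}$. Here we take $\omega=\tau/(2e^2)$.

An *encoder* is any randomized map $W:\mathbb R\to\{1,\dots,k\}$ with $k\ge2$. We write $s=k-1$, and $b$ bits correspond to $k=2^b$. Each client encodes each entry of its current gradient, using independent private randomness. There are two settings.

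- **Fixed design.** One encoder per coordinate is chosen before training, as in [1]. It may depend on all problem parameters.
- **Redesign.** In every round the server chooses one encoder per coordinate, as a randomized function of the past. All clients use it in that round.

In both settings the server sees all $Nd$ symbols of each round. It chooses its queries and its output $\hat\theta$ by any randomized rule.

Let $T_{\rm fix}$ and $T_{\rm re}$ be the least numbers of rounds with which, in every dimension, some protocol guarantees $\mathbb E\|\nabla F(\hat\theta)\|^2\le\varepsilon^2$. Put
$$\Lambda=\nu\Delta/\varepsilon^2,\qquad M=\sigma/\varepsilon .$$
We work in the noise-dominated regime $C_0\le\Lambda\le M^2$, with $C_0$ a sufficiently large constant. Constants, including those hidden in $\asymp$, depend only on $\omega$ unless stated otherwise. The benchmark is the optimal uncompressed complexity $\Lambda(1+M^2/N)$ under bounded variance [11].

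## III. Truncated Ladder Quantizer for Distributed SGD

A *$k$-level quantizer* $Q$ is an encoder together with a real value for each symbol. Its *bias* and *second moment* on $\mathcal P$ are
$$\sup_{P\in\mathcal P}|\mathbb E_PQ(X)-\mathbb E_PX|\qquad\text{and}\qquad\sup_{P\in\mathcal P}\mathbb E_PQ(X)^2 .$$

**Quantization Levels.** Let $m=\lfloor k/2\rfloor$ and $v\ge1$. Define the nondecreasing *ladder*
$$\boxed{\,l_1=\begin{cases}\sqrt v,&k\text{ even},\\ v,&k\text{ odd},\end{cases}\qquad l_{j+1}=v\,h(l_j).\,}\tag{1}$$
The levels are $\pm l_1,\dots,\pm l_m$, together with $0$ when $k$ is odd.

**Truncation and Rounding.** The ladder quantizer truncates its input at $\alpha=l_m$. It then rounds at random to one of the two neighboring levels, preserving the mean.

We insert it into the update rule of [1].

**Algorithm 1.** Start from $\theta_0=0$. For $t=0,\dots,T-1$:

1. Client $i$ sends $\hat g^{(i)}_t=\gamma Q(g^{(i)}_t/\gamma)$, computed entry by entry.
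2. The server sets $\theta_{t+1}=\theta_t-\frac\eta N\sum_i\hat g^{(i)}_t$.

Output a uniformly random one of $\theta_0,\dots,\theta_{T-1}$.

**Lemma 1.** If $Q$ has bias at most $\delta$ and second moment at most $V$, and $\eta\le1/\nu$, then
$$\mathbb E\|\nabla F(\hat\theta)\|^2\le\frac{2\Delta}{\eta T}+\underbrace{\frac{\nu\eta\sigma^2V}{N}}_{\text{variance}}+\underbrace{\sigma^2\delta^2}_{\text{bias}} .\tag{2}$$

**Lemma 2.** On $\mathcal P_h$, the ladder quantizer has bias at most $1/h(l_m)$ and second moment at most $2v$.

The proofs are in Appendices A and B. The bias term in (2) does not decrease with $N$ or $T$, so the threshold must grow with the target accuracy. The same $k$ levels must then cover a longer range, and the variance grows.

## IV. Optimal Parameter Design

### A. Optimal Parameters for Any Gradient Distribution

Lemma 1 suggests the design problem
$$V_k(\delta)=\inf\{\text{second moment of }Q:\ Q\text{ has }k\text{ levels and bias at most }\delta\}.$$
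Its value governs every server algorithm.

**Theorem 1.** There is an absolute constant $C_1$ such that, for every class $\mathcal P$ and all $k$ and $N$,
$$c\Lambda\Big(1+\frac{M^2}{N}V_k\big(\tfrac{C_1}{M}\big)\Big)\le T_{\rm fix}\le C\Lambda\Big(1+\frac{M^2}{N}V_k\big(\tfrac1{2M}\big)\Big).$$
Algorithm 1 attains the upper bound. The lower bound holds even with identical clients and independent gradient entries.

The lower bound rests on two lemmas. Call $P^+,P^-\in\mathcal P$ a *$\delta$-pair* if the mean of $P^+$ exceeds that of $P^-$ by at least $\delta$. If $p^\pm$ are their output laws under an encoder $W$, put
$$D_W=\sum_{o=1}^k\frac{(p_o^+-p_o^-)^2}{p_o^++p_o^-}\le2,\qquad 0/0=0 .$$

**Lemma 3.** If $0<V<V_k(\delta)/8$, every encoder $W$ has a $\delta$-pair with $D_W\le\delta^2/V$.

This is an instance of the known duality between two-point bounds and affine estimators [13]–[15]. Appendix C gives a direct proof.

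**Lemma 4.** Let $\delta=C_1/M$, let $H\ge1$ be an integer, and let $d$ exceed a suitable polynomial in $\Lambda,N,H$. Consider a protocol in either setting. Suppose each coordinate has a finite list of $\delta$-pairs such that:

1. all pairs in the list have the same midpoint $(P^++P^-)/2$;
2. every encoder that the protocol can use on this coordinate has $D_W>1/(50NH)$ for at most a fraction $1/(100H)$ of the list.

Then the protocol needs at least $c\Lambda H$ rounds. For $H=1$ the conclusion holds without the hypothesis.

Lemma 4 makes the server pay the estimation cost at each of about $\Lambda$ descent steps. Its proof (Appendix D) uses a chain of hidden directions, following [11], [12]. Their construction hides a direction completely until a rare sample reveals it. Here every message leaks information, so we need a new objective on which a weak estimate of one direction gives no access to the next. Theorem 1 is deduced in Appendix E.

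We next solve the design problem. Define
$$v_k(\delta)=\min\{v\ge1:\ \text{the ladder (1) has }h(l_m)\ge1/\delta\}.$$
Call $\mathcal P$ *$h$-rich* if it contains a symmetric law $P_0$ and, for each $a\ge1$, a mixture
$$(1-\pi_a)P_0+\pi_aS_a,\qquad\pi_a=\frac{\omega}{a\,h(a)},$$
with $S_a$ supported on $[a,\infty)$. Point masses at $0$ and $a$ show that $\mathcal P_h$ is $h$-rich.

**Theorem 2.** If $\mathcal P$ is $h$-rich and $\delta\le\omega/4$, then $V_k(\delta)\ge\frac{\omega}{16}v_k(4\delta/\omega)$. On $\mathcal P_h$ we therefore have
$$\tfrac1{16}\,v_k(4\delta)\le V_k(\delta)\le2\,v_k(\delta)$$
for every $h$ and $k$. In particular, on $\mathcal P_2$,
$$\boxed{\,T_{\rm fix}\asymp\frac{\nu\Delta}{\varepsilon^2}\left[1+\frac1N\Big(\frac\sigma\varepsilon\Big)^{2+\frac{2}{2^b-1}}\right].\,}\tag{3}$$
This is attained with threshold $\alpha=2M$ and geometric levels of ratio $(2M)^{2/s}$.

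The proof is in Appendix F. Thus the two-stage architecture of [1] is minimax optimal once its parameters follow (1).

For a $p$-th moment bound with $p>1$, take $h(x)=x^{p-1}$. For even $k$, solving (1) gives
$$v_k(\delta)=\delta^{-1/E},\qquad E=\sum_{j=1}^{m-1}(p-1)^j+\tfrac12(p-1)^m .\tag{4}$$
Hence $T_{\rm fix}\asymp\Lambda(1+M^{2+1/E}/N)$, with constants depending on $p$.

### B. Optimal Parameters for Nearly Laplace Gradients

Write $\ln_+y=\max\{1,\ln y\}$, and let a superscript $(m)$ denote $m$-fold composition.

**Theorem 3.** On $\mathcal L_\tau$, with $k=2^b$ and $m=2^{b-1}$,
$$\boxed{\,T_{\rm fix}\asymp\Lambda\left[1+\frac{M^2}{N}\big(\ln_+^{(m)}M\big)^2\right].\,}$$
This is attained by the levels $l_1=1+\ln_+^{(m)}(2M)$ and $l_{j+1}=l_1^2e^{l_j-1}$.

The proof is in Appendix G. Each additional pair of levels takes one more logarithm of the slowdown, but no fixed number of levels makes it bounded. The constant-factor conclusion of [1] therefore fails for every quantizer and every $\tau>0$.

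### C. Quantizers Redesigned in Every Round

A server can cover different parts of the range in different rounds. This restores the exponent $4$ for these two classes, but a cost remains. Let $\log^*M$ be the least $j$ with $\ln^{(j)}M\le1$.

**Theorem 4.** (a) On $\mathcal P_2$, put $r=N/M^2$. If $r\le2$ or $r\ge\ln M$, then
$$T_{\rm re}\asymp\Lambda\left[1+\frac1r+\frac{\ln M}{2^b\ln(1+r)}\right].$$
For $2<r<\ln M$, the same formula holds up to a factor $O(\ln\ln M)$.

(b) On $\mathcal L_\tau$, with $N=\lceil M^2\rceil$,
$$T_{\rm re}\asymp\Lambda\left[1+\frac{\log^*M}{2^b}\right].$$

The proof is in Appendix H. With $N=\lceil M^2\rceil$ clients, uncompressed SGD takes $O(\Lambda)$ rounds. Matching this requires
$$b\ge\log_2\ln M-O(1)\ \text{ on }\mathcal P_2,\qquad b\ge\log_2\log^*M-O(1)\ \text{ on }\mathcal L_\tau .$$
A fixed ladder with $v=2$ achieves it with $O(1)$ more bits. Refitting the quantizer during training thus lowers the required precision by only $O(1)$ bits.

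### D. Relationship With Other Quantization Schemes

**A Threshold Independent of the Accuracy.** Suppose the encoder truncates at $\alpha$, and put $a=\max\{\alpha,1\}$. On $\mathcal L_\tau$, let $P_0$ have density $e^{-2|x|}$ and let $S_a$ be $P_0$ conditioned on $[a,\infty)$.

Mix weight $\pi=\tau e^{-2(a+1)}/2$ of either $S_{a+1}$ or $S_a$ into $P_0$. This gives a $\pi$-pair with $D_W=0$. By Lemma 4, no server reaches $\varepsilon\le\pi\sigma/C_1$, for any $N$ and $T$. For the threshold of [1], this floor is of order $\tau\sigma/s^3$.

**Uniform Quantization with Truncation.** Consider stochastic rounding to $2^b$ equally spaced levels on $[-\alpha,\alpha]$, for the class $\mathcal P_2$. Let $\delta=C_1/M$ and $a=1/(4\delta)$.

If $\alpha\le a$, place mass $1/(4a^2)$ at $2a$ or at $a$, and the rest at $0$. This is a $\delta$-pair with $D_W=0$. If $\alpha>a$, the point masses at $\pm\delta/2$ have $D_W\le\delta^2s^2/(2\alpha^2)\le8s^2\delta^4$. In both cases Lemma 4 gives
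$$T\ge c\Lambda M^4/(4^bN).$$
Uniform levels therefore keep the one-bit exponent $6$ for every fixed $b$, while non-uniform levels achieve (3).

**Schemes Outside the Model.** Our lower bounds do not cover error feedback, client-specific dither, per-client side information such as a norm, or vector quantization. Such mechanisms can do better [5], [9].

## V. Numerical Examples

The table evaluates Theorems 2 and 3 and (4). It lists the order of the total number $NT_{\rm fix}$ of stochastic gradients as $\varepsilon\to0$, with the other parameters fixed. No training experiments are reported.

| Gradient class | $b=1$ | $b=2$ | $b=3$ |
|---|---|---|---|
| Moment $3/2$ | $\varepsilon^{-8}$ | $\varepsilon^{-28/5}$ | $\varepsilon^{-148/29}$ |
| Moment $2$ | $\varepsilon^{-6}$ | $\varepsilon^{-14/3}$ | $\varepsilon^{-30/7}$ |
| Moment $3$ | $\varepsilon^{-5}$ | $\varepsilon^{-17/4}$ | $\varepsilon^{-89/22}$ |
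| Nearly Laplace | $\varepsilon^{-4}\ln^2\frac1\varepsilon$ | $\varepsilon^{-4}(\ln\ln\frac1\varepsilon)^2$ | $\varepsilon^{-4}(\ln^{(4)}\frac1\varepsilon)^2$ |

On $\mathcal P_2$, three bits and bias $1/128$ give the levels $\pm2,\pm8,\pm32,\pm128$, with second moment at most $8$. Uniform levels with the same threshold have second moment above $334$.

For Laplace tails, well-placed levels make the slowdown mild. At bias $10^{-6}$, one bit needs $v\approx220$. Two bits, with levels near $\pm2.16$ and $\pm14.8$, need only $v\approx4.7$.

## VI. Conclusion

With a common fixed quantizer, the number of levels and the gradient tail determine the complexity of distributed SGD through recursion (1). Truncation, stochastic rounding and averaging are order-optimal for this task. Uniform spacing loses a power of the accuracy under bounded second moments, and a threshold chosen from the bit budget alone leaves an error floor.

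## References

[1] G. Yan, T. Li, Y. Xiao, C. Li, and L. Song, "Truncated non-uniform quantization for distributed SGD," arXiv:2402.01160, 2024.

[2] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," NeurIPS, 2017.

[3] W. Wen et al., "TernGrad: Ternary gradients to reduce communication in distributed deep learning," NeurIPS, 2017.

[4] A. Ramezani-Kebrya et al., "NUQSGD: Provably communication-efficient data-parallel SGD via nonuniform quantization," *JMLR*, 2021.

[5] P. Mayekar and H. Tyagi, "RATQ: A universal fixed-length quantizer for stochastic optimization," arXiv:1908.08200, 2019.

[6] A. Koloskova, H. Hendrikx, and S. U. Stich, "Revisiting gradient clipping: Stochastic bias and tight convergence guarantees," ICML, 2023.

[7] X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," arXiv:2206.03665, 2022.

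[8] M. Kim, "Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation," arXiv:2606.00703, 2026.

[9] I. Lau and J. Scarlett, "Order-optimal sequential 1-bit mean estimation in general tail regimes," arXiv:2604.07796, 2026.

[10] T. Jiang, M. Gao, and S. Cai, "Exact minimax one-bit unbiased compression: Heavy-tail necessity and finite-randomness approximation," arXiv:2609.27860, 2026.

[11] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[12] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[13] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, III," *Ann. Statist.*, 1991.

[14] A. Juditsky and A. Nemirovski, "Nonparametric estimation by convex programming," *Ann. Statist.*, 2009.

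[15] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616, 2019.

[16] M. Sion, "On general minimax theorems," *Pacific J. Math.*, 1958.

## Appendix

### A. Proof of Lemma 1

Given $\theta_t$, let $\mu_t$ be the mean of the averaged message. Then $\|\mu_t-\nabla F(\theta_t)\|^2\le\sigma^2\delta^2$. By independence across clients, the total variance of the average is at most $\sigma^2V/N$. Smoothness and $\eta\le1/\nu$ give
$$\mathbb E[F(\theta_{t+1})\mid\theta_t]\le F(\theta_t)-\frac\eta2\|\nabla F(\theta_t)\|^2+\frac\eta2\|\mu_t-\nabla F(\theta_t)\|^2+\frac{\nu\eta^2\sigma^2V}{2N}.$$
Summing over $t$ proves (2). ∎

### B. Proof of Lemma 2

The bias is at most $\mathbb E[|X|;|X|>l_m]\le1/h(l_m)$. For the second moment there are three cases.

- If $l_j\le|x|\le l_{j+1}$ with $j<m$, then $\mathbb EQ(x)^2\le l_{j+1}|x|\le v|x|h(|x|)$.
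- If $|x|>l_m$, then $Q(x)^2=l_m^2\le l_{m+1}|x|\le v|x|h(|x|)$.
- If $|x|\le l_1$, then $\mathbb EQ(x)^2$ equals $v$ for even $k$ and $v|x|$ for odd $k$.

In all cases $\mathbb EQ(x)^2\le v(1+|x|h(|x|))$, whose expectation is at most $2v$. ∎

### C. Proof of Lemma 3

Suppose every $\delta$-pair has $D_W>\delta^2/V$. For $P^\pm\in\mathcal P$, let $u$ be the difference of their means.

If $u\ge\delta$, replace $P^+$ by $\frac\delta uP^++(1-\frac\delta u)P^-$. The result is a $\delta$-pair, so convexity of $D_W$ shows that the original pair has $D_W\ge u\delta/V$. Hence $(V/\delta)D_W-u\ge-\delta$ for all pairs in $\mathcal P$. Moreover,
$$\frac V\delta D_W=\max_{\|y\|_\infty\le2V/\delta}\ \sum_o\Big[y_o(p_o^+-p_o^-)-\frac{\delta}{4V}y_o^2(p_o^++p_o^-)\Big].$$
The sum minus $u$ is continuous, concave in $y$ on a compact cube, and affine in $(p^+,p^-,u)$ on a convex set. The minimax theorem [16] therefore provides one $y$ that works for all pairs.

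Let $Y$ be the quantizer that decodes symbol $o$ as $y_o$. For all $P^\pm\in\mathcal P$,
$$\mathbb E_{P^+}(Y-X)-\mathbb E_{P^-}(Y-X)-\frac\delta{4V}\big(\mathbb E_{P^+}Y^2+\mathbb E_{P^-}Y^2\big)\ge-\delta .$$
Taking $P^+=P^-$ gives $\mathbb E_PY^2\le2V$. The same inequality shows that $\mathbb E_P(Y-X)$ varies by at most $\delta$ over $\mathcal P$.

Choose a symmetric $P_0\in\mathcal P$. Then $Y-\mathbb E_{P_0}Y$ has bias at most $\delta$ and second moment at most $8V<V_k(\delta)$, a contradiction. ∎

### D. Proof of Lemma 4

On $\mathbb R^d$ we use $\langle x,y\rangle=d^{-1}\sum_jx_jy_j$, with norm $|x|$. Gradients of $f$ and $G$ below refer to this inner product. On $\mathbb R^L$ we use the Euclidean norm. Put
$$L=\lfloor c_2\omega^2\Lambda\rfloor\ge1,\qquad\kappa=\frac1{250},\qquad\beta=\frac{\kappa}{8\sqrt L},\qquad R=8\sqrt L,\qquad n=50NH,$$
where $c_2$ is a small absolute constant chosen in Step 3.

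**Step 1: Hidden directions.** Let $\xi_{l,j}$, for $l\le L$ and $j\le d$, be independent uniform signs. Set $z_0=0$. Call coordinate $j$ *active* at step $l$ if $|z_{l-1,j}|\le2\sqrt L$, and let $q_l$ be the probability of this event. Define
$$u_{l,j}=q_l^{-1/2}\,\xi_{l,j}\,\mathbf 1\{j\text{ active at step }l\},\qquad z_l=z_{l-1}+u_l .$$
Inductively, $\mathbb Eu_{l,j}u_{l',j}=\mathbf 1\{l=l'\}$ and $\mathbb Ez_{l,j}^2=l$, so Chebyshev's inequality gives $q_l\ge3/4$. Hence $\|u_l\|_\infty\le1.2$ and $\|z_l\|_\infty\le4\sqrt L$.

Let $Uw=\sum_lw_lu_l$, with adjoint $U^*x=(\langle u_l,x\rangle)_l$. Let $\mathcal G$ be the event $\|U^*U-I\|_{\rm op}\le\beta$. Markov's inequality for the squared Frobenius norm gives $\Pr(\mathcal G^c)\le2L^2/(d\beta^2)$.

On $\mathcal G$ we have $\|U\|\le1.01$, and the balls $\mathcal B_l=\{x:|x-z_l|<1/4\}$ are disjoint. Also, at least $d/2$ coordinates are active at every step, since the active fraction is $q_l|u_l|^2$.

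**Step 2: The objective.** Let $\mathcal K=\{w:1\ge w_1\ge\dots\ge w_L\ge0\}$, so that $U\mathcal K$ is the convex hull of $z_0,\dots,z_L$. Define
$$\Psi(a)=\max_{w\in\mathcal K}\big[w\cdot(a-\beta\mathbf 1)-\|w\|^2/4\big].$$
Its gradient is the maximizer $w=\Pi_{\mathcal K}(2a-2\beta\mathbf 1)$, where $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$.

Fix a smooth $\zeta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/64]$, vanishes on $[1/16,\infty)$, and has $|\zeta'|\le30$. Set
$$f(x)=\tfrac12|x|^2-\Psi(U^*x)-\kappa\sum_{i=0}^{L-1}\langle u_{i+1},x-z_i\rangle\,\zeta(|x-z_i|^2).$$
Then $\nabla f(x)=x-y(x)$, where, with $a=U^*x$,
$$y(x)=Uw+\kappa\sum_i\big[\zeta_iu_{i+1}+\hat\zeta_i(x-z_i)\big].\tag{5}$$
Here $\zeta_i=\zeta(|x-z_i|^2)$ and $\hat\zeta_i=2\zeta'(|x-z_i|^2)\langle u_{i+1},x-z_i\rangle$, so $|\hat\zeta_i|\le18$.

Assume $\mathcal G$ in Steps 2–4. At most one term of the sum in (5) is nonzero. Therefore $|y-Uw|\le6\kappa$, and $y$ is Lipschitz with an absolute constant. Also $f(0)=0$ and $f\ge-\max_{\mathcal K}|Uw|^2/2-\kappa\ge-L$.

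We claim that
$$|\nabla f(x)|\le\kappa/4\quad\Longrightarrow\quad x\in\mathcal B_L .\tag{6}$$
The hypothesis gives $|x-Uw|\le6.25\kappa$, and so $\|a-w\|\le1.01\cdot6.25\kappa+\beta\sqrt L\le7\kappa$. Since $\Pi_{\mathcal K}(2w)=\min(2w,1)$ entrywise and projections are nonexpansive,
$$\|\min(w,1-w)\|=\|\Pi_{\mathcal K}(2w)-w\|\le2\|a-w\|+2\beta\sqrt L\le15\kappa .$$
Let $i$ be the number of entries of $w$ above $1/2$. The left side is the distance from $w$ to the vertex of $\mathcal K$ with $i$ ones. Thus $|x-z_i|\le23\kappa<1/8$.

Suppose $i<L$. Then $\nabla f(x)=x-Uw-\kappa u_{i+1}$. The entry $w_{i+1}$ can be increased within $\mathcal K$, so optimality gives $a_{i+1}-\beta-w_{i+1}/2\le0$. Consequently
$$\langle\nabla f(x),u_{i+1}\rangle\le a_{i+1}-w_{i+1}+\beta\sqrt L-0.99\kappa<-0.7\kappa .$$
This contradicts $|\nabla f(x)|\le\kappa/4$ and proves (6).

**Step 3: Bounding the entries and rescaling.** Let $\rho$ be the odd function whose derivative is $1$ on $[0,2R]$, decreases linearly to $0$ on $[2R,3R]$, and vanishes afterwards. Let $\psi'=\rho(1-\rho')$ and $\psi(0)=0$, so that $\psi\ge0$. With $x=\rho(\vartheta)$ entrywise, define
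$$G(\vartheta)=f(x)+d^{-1}\sum_j\psi(\vartheta_j),\qquad\text{so that}\qquad\nabla G(\vartheta)=x-\rho'(\vartheta)\odot y(x).$$
Here $\odot$ is the entrywise product.

We have $\|x\|_\infty\le2.5R$, and (5) then gives $\|y(x)\|_\infty\le R$. Since $\rho'$ is $1/R$-Lipschitz, $\nabla G$ is $A$-Lipschitz for an absolute constant $A$. Also $G(0)-\inf G\le L$ and $\|\nabla G\|_\infty\le28\sqrt L$.

If $|\vartheta_j|\le2R$, the $j$-th entries of $\nabla G(\vartheta)$ and $\nabla f(x)$ agree. Otherwise $|x_j|\ge2R$, and
$$|x_j-y_j|\le|x_j|+R\le3(|x_j|-R)\le3|(\nabla G)_j| .$$
Hence $|\nabla f(x)|\le3|\nabla G(\vartheta)|$.

Put $\varepsilon'=6000\varepsilon$, $\varepsilon_0=\varepsilon'/\sigma$, and
$$F(\theta)=\frac{A\varepsilon'^2}{\nu}\,G\Big(\frac{\nu\sqrt d}{A\varepsilon'}\theta\Big).$$
Then $F$ is $\nu$-smooth, and its Euclidean gradient satisfies $\nabla F/\gamma=\varepsilon_0\nabla G$. By (6),
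$$x\notin\mathcal B_L\quad\Longrightarrow\quad\|\nabla F(\theta)\|>2\varepsilon .\tag{7}$$
Choose $c_2$ so that $A\varepsilon'^2L/\nu\le\Delta$ and $93\varepsilon_0\sqrt L\le\omega$. The second condition uses $\Lambda\le M^2$. Take $C_1=216000$, so that $\delta=36\varepsilon_0$.

**Step 4: The stochastic gradients.** Expand (5) as $y=c_0x+\sum_{l\ge1}c_lu_l$. All coefficients lie in $[-2,2]$. Let $p$ be the largest $l\ge1$ with $c_l\ne0$, or $p=1$ if there is none. Round each $c_l$ toward zero to a multiple $\bar c_l$ of $1/(Ln)$.

Split $\nabla G=\mathsf k+\mathsf h$ into a known part and a hidden part, where
$$\mathsf k=x-\rho'(\vartheta)\odot\Big(\bar c_0x+\sum_{1\le l<p}\bar c_lu_l\Big).$$
Adding up the rounding errors gives
$$\|\mathsf h+\bar c_p\,\rho'(\vartheta)\odot u_p\|_\infty\le22/n,\qquad\|\mathsf h\|_\infty\le3,\qquad\|\mathsf k\|_\infty\le31\sqrt L .\tag{8}$$

For each $l$ and $j$, draw a pair $\iota_{l,j}$ uniformly and independently from the list of coordinate $j$. Let $P_*\in\mathcal P$ have mean $\omega$, and let a check denote reflection. If $H=1$, use the single pair $(P_*,\check P_*)$ as the list.

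At a query, let $(P^+,P^-)=\iota_{p,j}$, with midpoint $B$ and mean difference $\delta_j\ge\delta$. Every client draws the entries $g_j/\gamma$ independently from
$$P_{\lambda,\lambda'}=\frac13\Big[B+\frac\lambda2(P^+-P^-)\Big]+\frac13\check B+\frac13\Big[\frac{1+\lambda'}2P_*+\frac{1-\lambda'}2\check P_*\Big],$$
where $\lambda=6\varepsilon_0\mathsf h_j/\delta_j$ and $\lambda'=3\varepsilon_0\mathsf k_j/\omega$.

By (8), $|\lambda|\le1/2$ and $|\lambda'|\le1$. The law thus lies in $\mathcal P$, and its mean is $\varepsilon_0(\nabla G)_j$. Assumption 2 holds.

For $|\tilde\lambda|\le1/2$ we have $P_{\tilde\lambda,\lambda'}\ge(P^++P^-)/12$. The output laws under any encoder $W$ therefore satisfy
$$\chi^2\big(WP_{\lambda,\lambda'}\,\|\,WP_{\tilde\lambda,\lambda'}\big)\le(\lambda-\tilde\lambda)^2D_W/3 .\tag{9}$$

**Step 5: Reduction to one direction at a time.** Suppose the protocol uses fewer than $LH$ rounds. After padding with idle rounds, its queries and output give points $x_1,\dots,x_{LH}$, the last being the output. *Stage $i$* consists of the indices $(i-1)H<t\le iH$.

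Let $O_i$ be the gradient oracle built as above from $u_1,\dots,u_i$ alone, with the same constants. The real oracle is $O_L$. The bounds (8) for $O_i$ require only that $\mathcal B_0,\dots,\mathcal B_{i-1}$ be disjoint. If they are not, let $O_i$ use an arbitrary fixed law.

Call $x$ *$i$-limited* if $\langle u_l,x\rangle\le\beta$ for all $l>i$, and $x\notin\mathcal B_l$ for all $l\ge i$. We need three facts.

- **(F1)** On $\mathcal G$, the oracles $O_L$ and $O_i$ agree at $i$-limited points. Indeed, zeroing $w_l$ for $l>i$ preserves feasibility and cannot decrease the objective defining $\Psi$. The terms of (5) with index at least $i$ also vanish.
- **(F2)** If $O_i$ has $p<i$ at a query, it agrees there with $O_{i-1}$. Indeed, $c_i=w_i+\kappa\zeta_{i-1}=0$ forces $w_i=\zeta_{i-1}=0$. Since $\zeta\ge0$, it also forces $\hat\zeta_{i-1}=0$.
- **(F3)** Suppose that, given $x$ and $\xi_1,\dots,\xi_{l-1}$, the signs $\xi_{l,j}$ of at least $3d/8$ active coordinates are independent and uniform. Then $\Pr(x\in\mathcal B_l)\le e^{-d/12}$. Indeed, each such coordinate has $|x_j-z_{l,j}|\ge1$ with probability at least $1/2$. Membership in $\mathcal B_l$ allows this for fewer than $d/16$ coordinates, and Hoeffding's inequality applies.

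Consider the hybrid run in which $O_i$ answers the queries of stage $i$. We show that, with probability tending to one as $d\to\infty$, the event $\mathcal G$ holds and every point of each stage $i$ is $i$-limited.

For $l>i$, a point $x_t$ of stage $i$ is independent of $\xi_l$ given the earlier signs. Chebyshev's inequality and $|x_t|\le20\sqrt L$ give
$$\Pr(\langle u_l,x_t\rangle>\beta)\le576L/(d\beta^2).$$
By (F3), $\Pr(\mathcal G,\ x_t\in\mathcal B_l)\le e^{-d/12}$. It remains to bound the event $\mathcal E_i$ that some point of stage $i$ lies in $\mathcal B_i$.

**Step 6: Change of measure.** Condition on the server's random seed, on $\xi_l$ and $\iota_l$ for $l<i$, and on all messages of earlier stages. These are independent of $(\xi_i,\iota_i)$. We may assume that $\mathcal B_0,\dots,\mathcal B_{i-1}$ are disjoint and that at least $d/2$ coordinates are active at step $i$, since otherwise $\mathcal G$ fails.

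The points of stage $i$ are determined by the messages of its first $H-1$ rounds. Attach a *label* to each of these rounds. It is a special symbol if $p<i$, and $(\bar c_0,\dots,\bar c_i)$ if $p=i$. There are at most $\Gamma=1+(4Ln+1)^{L+1}$ labels.

Call coordinate $j$ *exposed* from the first round of the stage in which its encoder has $D_W>1/n$ for the pair $\iota_{i,j}$.

Define a reference experiment $\Pr^\circ$ with the same law of $(\xi_i,\iota_i)$ and the same server. Its labels are drawn uniformly and independently, and its gradients are generated as follows.

- For the special symbol, which is used only when $i>1$, use $O_{i-1}$.
- For any other label, compute $\lambda'$ from the label and $u_1,\dots,u_{i-1}$, clipping it to $[-1,1]$. Draw each entry from $P_{\tilde\lambda,\lambda'}$. Take $\tilde\lambda=0$ on unexposed coordinates and $\tilde\lambda=-6\varepsilon_0\bar c_i\rho'(\vartheta_j)u_{i,j}/\delta_j$ on exposed ones.

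Suppose the drawn label is the true one. For the special symbol, the two experiments have the same message law by (F2). For other labels, (9) bounds the $\chi^2$-divergence of each of the $Nd$ symbols by $1/n$. On unexposed coordinates this uses $D_W\le1/n$. On exposed ones it uses $|\lambda-\tilde\lambda|\le4/n$, which follows from (8).

Multiplying over rounds, the likelihood ratio $Z$ of the hybrid run with respect to the reference experiment satisfies
$$\mathbb E^\circ Z^2\le\big[\Gamma(1+1/n)^{Nd}\big]^{H-1}\le\Gamma^He^{d/50}.$$

We now bound $\Pr^\circ(\mathcal E_i)$. Each list has a common midpoint, so reference messages on unexposed coordinates depend on neither $\xi_{i,j}$ nor $\iota_{i,j}$. Condition on the history, including the exposures and the variables of exposed coordinates. The remaining signs are then independent and uniform. The remaining pairs are independent and uniform on the parts of their lists not yet excluded.

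At most 1% of a list is ever excluded. Each round therefore exposes the remaining coordinates independently, each with probability at most $1/(99H)$. The total number $n_e$ of exposed coordinates satisfies
$$\mathbb E^\circ e^{n_e}\le\Big(1+\frac{e-1}{99H}\Big)^{dH}\le e^{d/50},$$
so $\Pr^\circ(n_e\ge d/8)\le e^{-d/10}$. If $n_e<d/8$, then (F3) applies to every point of the stage. Hence $\Pr^\circ(\mathcal E_i)\le2He^{-d/12}$, and the Cauchy–Schwarz inequality gives
$$\Pr(\mathcal E_i)^2\le2H\,\Gamma^H\,e^{d/50-d/12}.$$

The failure probabilities in Steps 1, 5 and 6 sum to less than $1/2$ once $d$ exceeds a polynomial in $L,N,H$. By (F1), the real and hybrid runs can be coupled to coincide outside these failures.

Thus, for some fixed $(\xi,\iota)$ with $\xi\in\mathcal G$, the output misses $\mathcal B_L$ with probability at least $1/2$. By (7), $\mathbb E\|\nabla F(\hat\theta)\|^2\ge2\varepsilon^2$. At least $LH\ge c\Lambda H$ rounds are therefore needed. ∎

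### E. Proof of Theorem 1

For the upper bound, take a quantizer with bias at most $1/(2M)$ and second moment $V\le V_k(1/(2M))+N/M^2$. Apply Lemma 1 with
$$\eta^{-1}=\nu(1+4M^2V/N),\qquad T=\lceil4\Lambda(1+4M^2V/N)\rceil .$$

For the lower bound, let $\delta=C_1/M$ and $V=V_k(\delta)/9$, or let $V$ be arbitrarily large if $V_k(\delta)=\infty$. If $V<50N\delta^2$, use Lemma 4 with $H=1$. Otherwise Lemma 3 gives each coordinate a $\delta$-pair with $D_W\le\delta^2/V$. Apply Lemma 4 to these one-element lists with $H=\lfloor V/(50N\delta^2)\rfloor$. ∎

### F. Proof of Theorem 2

Let $Q$ have bias at most $\delta$ and second moment at most $V$. Put $\delta'=\delta/\omega$ and $V'=V/\omega$. Comparing $P_0$ with its mixture with $S_a$ gives
$$\mathbb E_{S_a}Q\ge a-2\delta'a\,h(a),\qquad\mathbb E_{S_a}Q^2\le V'a\,h(a).$$
If $h(a)\le1/(4\delta')$, then $\mathbb E_{S_a}Q\ge a/2$. Values of $Q$ up to $a/4$ contribute at most $a/4$ to this mean. By the second-moment bound, values above $4V'h(a)$ contribute less than $a/4$. So $Q$ has a level in
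$$\big(a/4,\ 4V'h(a)\big].\tag{10}$$
By reflection, it also has one in the mirror image of this interval.

Taking $a=1$ shows that $V'\ge1/4$. Form the ladder with $v=16V'$, and suppose $h(l_m)\le1/(4\delta')$. For $a=l_j$, interval (10) is $(l_j/4,l_{j+1}/4]$. These intervals are disjoint, so $Q$ has $2m$ distinct levels of magnitude above $l_1/4$.

If $k=2m$, these are all the levels. Each has square above $V'\ge V$, contradicting the second-moment bound. If $k=2m+1$, the choice $a=1$ gives two further levels of magnitude at most $l_1/4$, which is too many.

Hence $16V'\ge v_k(4\delta')$, as claimed. Lemma 2 gives the upper bound on $\mathcal P_h$.

For $h(x)=x$ we have $l_m=v^{s/2}$ for both parities of $k$. Thus $v_k(\delta)=\delta^{-2/s}$, and Theorem 1 yields (3). ∎

### G. Proof of Theorem 3

**Upper bound.** Take $h(x)=e^{x-1}$. Under the density $e^{-2|x|}$ we have $\mathbb E|X|h(|X|)=2/e$, so $\mathcal L_\tau\subset\mathcal P_h$. For $v\ge2$ the ladder satisfies $l_{j+1}-1\ge e^{l_j-1}$, and hence
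$$h(l_m)\ge\exp^{(m)}(l_1-1).\tag{11}$$
The stated choice of $l_1$ makes this at least $2M$. Lemmas 1 and 2 apply with $v=l_1^2$.

**Lower bound.** Take $h(x)=e^{2(x-1)}$. Let $P_0$ have density $e^{-2|x|}$, and let $S_a$ be $P_0$ conditioned on $[a,\infty)$. Since $\pi_a\le\tau e^{-2a}/2$, the required mixtures lie in $\mathcal L_\tau$. The class is therefore $h$-rich.

Using $v\le l_j^2\le e^{2l_j-2}$, we obtain
$$4l_{j+1}\le e^{4l_j}.\tag{12}$$
Thus $h(l_m)\le\exp^{(m)}(4\sqrt v)$, and so $v_k(\delta)\ge(\ln_+^{(m)}(1/\delta))^2/16$. Now apply Theorems 1 and 2.

Constant factors inside the iterated logarithm do not matter, because $\ln_+^{(m)}(Cy)\le(1+\ln C)\ln_+^{(m)}y$ for $C\ge1$. ∎

### H. Proof of Theorem 4

**Upper bounds.** Take a ladder quantizer with $2m+1$ levels, where $m$ is now free. Split its nonzero levels into $\lceil2m/(k-1)\rceil$ groups of at most $k-1$, and spend one round on each group at the same $\theta$. A client reports its level if the level belongs to the current group, and reports $0$ otherwise.

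The sum of the round averages has the same mean as the full quantizer. Its variance per entry, in units of $\gamma^2$, is at most $2v/N$. The proof of Lemma 1 therefore applies. Whenever $h(l_m)\ge2M$,
$$T_{\rm re}\le C\Lambda(1+m/k)(1+vM^2/N).$$
For (a), take $v=\max\{2,r\}$ and $m=\lceil\ln(2M)/\ln v\rceil$. For (b), take $v=2$ and $m=\log^*(2M)$, and use (11).

**A list of pairs for all encoders.** Let $\mathcal P$ be $h$-rich and $\delta=C_1/M$. Suppose an integer $J\ge1$ and a sequence $a_1=v$, $a_{j+1}=v\,h(a_j)$ satisfy
$$v\ge\max\{1,2J^2N\delta^2/\omega\},\qquad J\,h(a_J)\le\omega/\delta .\tag{13}$$
We show that $T_{\rm re}\ge c\Lambda J/k$.

For $j\le J$, define
$$B=P_0+\frac1{2J}\sum_{i=1}^J\pi_{a_i}(S_{a_i}-P_0),\qquad P_j^\pm=B\pm\frac{\delta}{2a_j}(S_{a_j}-P_0).$$
By (13), $\delta/(2a_j)\le\pi_{a_j}/(2J)$. So $P_j^\pm$ are convex combinations of members of $\mathcal P$, and they form a $\delta$-pair with midpoint $B$.

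Fix an encoder. Let $B_o$, $p_o$ and $s_{jo}$ be the probabilities of symbol $o$ under $B$, $P_0$ and $S_{a_j}$. Then $B_o\ge p_o/2$ and $B_o\ge\pi_{a_j}s_{jo}/(2J)$. For pair $j$,
$$D_W\le\frac{\delta^2}{2a_j^2}\Big(2+\sum_o\frac{s_{jo}^2}{B_o}\Big).$$

Put $\mu=1/(JN\delta^2)$. Say that symbol $o$ *detects* $j$ if $s_{jo}^2/B_o>\mu a_j^2$. In that case the bounds $s_{jo}\le1$ and $s_{jo}\le2JB_o/\pi_{a_j}$ give
$$a_j<(\mu B_o)^{-1/2}<\frac{2J}{\omega\mu}h(a_j)\le a_{j+1}.$$
Each symbol therefore detects at most one $j$.

Since $a_j^2\ge1/\mu$, every undetected pair has $D_W\le k\mu\delta^2=k/(JN)$. Lemma 4 with $H=\max\{1,\lfloor J/(100k)\rfloor\}$ now gives $T_{\rm re}\ge c\Lambda J/k$.

**Lower bound in (a), $r>2$.** Take $v=2C_1^2\max\{r,\ln M\}^3$ and $J=\lfloor\ln M/(2\ln v)\rfloor$. If $J=0$, the bound $T_{\rm re}\ge c\Lambda$ suffices. Otherwise $J\le\ln M$ and $Ja_J\le\sqrt M\ln M\le1/\delta$, so (13) holds. Thus
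$$T_{\rm re}\ge c\Lambda\Big(1+\frac{\ln M}{k\ln\max\{r,\ln M\}}\Big).$$

**Lower bound in (a), $r\le2$.** This case extends the logarithmic penalty of [9] from one bit to $k$ symbols. Let $J=\lfloor\log_2(1/\delta)\rfloor$. Let $P^\pm$ put mass $4^{-j}(1\pm\delta2^j)/(2J)$ at $2^j$ for $1\le j\le J$, and the rest at $0$. This is a $\delta$-pair in $\mathcal P_2$.

Let $B$ be its midpoint, and let $W_o(x)$ be the probability of symbol $o$ on input $x$. Then
$$D_W=2\delta^2\sum_o\frac{(\mathbb E_B[XW_o(X)])^2}{\mathbb E_BW_o(X)} .$$
The Cauchy–Schwarz inequality gives $D_W\le\delta^2$. Also, for every $a>0$,
$$\mathbb E_B[XW_o(X)]\le a\,\mathbb E_BW_o(X)+\frac1{Ja}.$$
Optimizing over $a$ gives $D_W\le8k\delta^2/J$. Both bounds hold for every encoder, so Lemma 4 yields $T_{\rm re}\ge c\Lambda r^{-1}(1+\ln M/k)$.

**Lower bound in (b).** Take $h(x)=e^{2(x-1)}$, $J=\lfloor\frac12\log^*M\rfloor$ and $v=4C_1^2J^2/\omega$. Inequality (12) holds for the sequence $a_j$, so
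$$J\,h(a_J)\le a_{J+1}\le\exp^{(J+\log^*(4v))}(1).$$
Once $M$ exceeds a constant depending on $\tau$, we have $J+\log^*(4v)\le\log^*M-2$. The right side above is then at most $\ln M\le\omega/\delta$, so (13) holds. For smaller $M$, the bound $T_{\rm re}\ge c\Lambda$ suffices. ∎
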